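# Bootstrapping Lasso Estimators Without Thresholding

Claude

*Autonomous unpublished manuscript*

The residual bootstrap is inconsistent for the Lasso when some regression coefficients are zero, and it is usually repaired by thresholding. This article asks whether the confidence regions of the unrepaired, or naive, bootstrap actually undercover. We show that the answer depends on their shape. In fixed dimension, the ellipsoid defined by the prediction error has asymptotic coverage at least the nominal level for every nonsingular design and every value of the parameter. Under sparse eigenvalue and signal strength conditions, it remains valid with $s$ nonzero coefficients among $p$ throughout the range $s\log(np)=o(n)$, and no irrepresentable condition is needed. No other ellipsoid is valid for all linear parametrizations of the model. For Euclidean balls and componentwise intervals, the limiting coverage can be arbitrarily close to zero on designs arbitrarily close to orthogonal. Nevertheless, on any fixed design, every ellipsoid is conservative when the penalty is small enough.

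KEY WORDS: Conservative confidence region; Convex projection; High-dimensional regression; Residual bootstrap.

## 1. INTRODUCTION

Suppose that the responses follow the linear model

$$y=X\beta+\epsilon, \tag{1.1}$$

where $X=(x_{ij})$ is a nonrandom $n\times p$ matrix and $\epsilon_1,\dots,\epsilon_n$ are independent and identically distributed (iid). The Lasso estimator (Tibshirani 1996) is

$$\hat\beta_n\in\operatorname*{argmin}_{u\in\mathbb R^p}\ \|y-Xu\|^2+\lambda_n\|u\|_1 . \tag{1.2}$$

Let $p$ be fixed and $\lambda_n/\sqrt n\to\lambda_0>0$. If $\beta$ has a zero component, the residual bootstrap distribution of $\hat\beta_n$ has a random limit (Knight and Fu 2000; Chatterjee and Lahiri 2010). Chatterjee and Lahiri (2011) restored consistency by thresholding $\hat\beta_n$ before resampling. Their simulations, however, contain an anomaly: the naive confidence regions cover about as well as the modified ones. They recorded this in their section 6.2 and advised against the naive regions on the ground of inconsistency.

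Inconsistency does not tell us in which direction a confidence region errs. We prove that in one geometry, that of the prediction error $\|X(\hat\beta_n-\beta)\|$, the naive bootstrap errs only on the safe side. The reason is a deterministic inequality, which also bounds the excess width of the region. Thus a valid region is available with no threshold to choose.

The second main result concerns high dimensions. There the bias of the Lasso also contaminates the residuals, and this second error must be controlled. We show that it too is on the safe side. Validity therefore holds in the whole range $s\log(np)=o(n)$, in which the usual error bounds for the Lasso tend to zero. Finally, we determine what happens for other shapes, including the balls and intervals used by Chatterjee and Lahiri (2011).

Earlier work has concentrated on consistency. For fixed $p$, consistent paired and perturbation schemes were given by Camponovo (2015) and Das and Lahiri (2019). For growing $p$, Das, Chatterjee, and Lahiri (2019) treated finitely many linear functions of the Lasso in a regime where it selects the true model. Zhou and Min (2017) avoided the irrepresentable condition by using a thresholded parametric bootstrap, under $s\log p=o(\sqrt n)$. These authors approximate distributions, whereas our target is coverage.

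That an inconsistent bootstrap may still be useful was shown in other problems by Samworth (2003) and Cavaliere and Georgiev (2020). For parameters on a boundary, Drton and Williams (2011) and Wang, Marriott, and Li (2017) found errors in both directions. Our arguments use two known geometric ideas. The Lasso residual is a convex projection (Tibshirani and Taylor 2012), and the small-noise loss of a convex penalized estimator is a distance to a scaled subdifferential (Oymak and Hassibi 2016).

Section 2 formulates the problem and states the basic inequality. Section 3 treats the prediction ellipsoid, and Section 4 treats other regions. All proofs are in Section 5.

## 2. FORMULATION OF THE PROBLEM

### 2.1 Background and Motivation

Let $e=y-X\hat\beta_n$, and let $\hat Q_n$ be the empirical law of the centered residuals $e_i-\bar e$. The naive bootstrap draws a vector $e^*$ with iid components from $\hat Q_n$ and computes the Lasso estimator $\beta_n^*$ from $y^*=X\hat\beta_n+e^*$. If a minimizer is not unique, any measurable choice may be used. Put

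$$T_n=\sqrt n(\hat\beta_n-\beta),\qquad T_n^*=\sqrt n(\beta_n^*-\hat\beta_n),\qquad C_n=n^{-1}X'X .$$

Fix a confidence level $\alpha\in(0,1)$. For a nonnegative definite matrix $A$, write $\|u\|_A=(u'Au)^{1/2}$, and let $\hat q_n(A)$ be the $\alpha$ quantile of $\|T_n^*\|_A$ given the data. The naive confidence region of shape $A$ is

$$I_n(A)=\{b:\ \sqrt n\,\|b-\hat\beta_n\|_A\le \hat q_n(A)\}. \tag{2.1}$$

The identity matrix gives a Euclidean ball, and the projection onto the $j$th axis gives the symmetric interval for $\beta_j$. We call $I_n(C_n)$ the *prediction ellipsoid*. It amounts to a confidence ball for $X\beta$ of radius $\hat q_n=\hat q_n(C_n)$. The ideal radius, denoted by $q_n$, is the $\alpha$ quantile of $\|T_n\|_{C_n}$.

### 2.2 A Comparison Inequality

Let $S=\{j:\beta_j\ne0\}$, $s=|S|$, and $\ell=\lambda_n/2$. We say that a vector $b$ *keeps the signal* if $\operatorname{sgn}b_j=\operatorname{sgn}\beta_j$ for all $j\in S$. Such a vector may have any number of false positives. Define

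$$\mathcal D=\{\kappa\in[-1,1]^p:\ \kappa_j=\operatorname{sgn}\beta_j\text{ for }j\in S\},\qquad F=\{r\in\mathbb R^n:\ X'r\in\ell\mathcal D\}.$$

Let $\Pi$ be the Euclidean projection onto $F$, and put $R(z)=z-\Pi z$. The map $R$ is nonrandom.

**Theorem 1 (Comparison Inequality).** Let $n$, $p$, $X$, $\beta$, and $\lambda_n$ be arbitrary. If $\hat\beta_n$ keeps the signal, then $F$ is nonempty and $\|T_n\|_{C_n}=\|R(\epsilon)\|$. If $\beta_n^*$ also keeps the signal, then

$$\|R(e^*)\|^2\ \le\ \|T_n^*\|_{C_n}^2\ \le\ \|R(e^*)\|^2+\|T_n\|_{C_n}^2 . \tag{2.2}$$

A statistician who knew the signs of $\beta$ would calibrate the region with $\|R(e^*)\|$. By (2.2), the false positives of $\hat\beta_n$, which cause the inconsistency, can only increase this quantity. This is true separately for each resample that keeps the signal.

## 3. VALIDITY OF THE PREDICTION ELLIPSOID

### 3.1 Fixed Dimension

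Let $p$ and $\beta$ be fixed. We use the following conditions, which are implied by those of Chatterjee and Lahiri (2011).

(C.1) $C_n\to C$, where $C$ is positive definite, and $\max_{i,j}|x_{ij}|=o(\sqrt n)$.

(C.2) $\lambda_n/\sqrt n\to\lambda_0\in[0,\infty)$.

(C.3) The errors have a fixed law $Q_0$ with mean zero and variance $\sigma^2\in(0,\infty)$.

**Theorem 2 (Validity in Fixed Dimension).** Assume (C.1)–(C.3).

(i) For every $\beta\in\mathbb R^p$, $\ \liminf_n P(\beta\in I_n(C_n))\ge\alpha$.

(ii) If $\beta\ne0$, the coverage probability converges. Its limit exceeds $\alpha$ if and only if $\lambda_0>0$ and $s<p$.

(iii) If $\beta\neq0$, then $q_n^2-o_p(1)\le\hat q_n^2\le q_n^2+\|T_n\|_{C_n}^2+o_p(1)$.

(iv) For each $\eta>0$, there are $p$, $\beta\ne 0$, and $\lambda_0$ such that, when $C=I$, $\ \liminf_nP(\hat q_n>(\sqrt2-\eta)q_n)>1-\eta$.

By (iii), on samples for which the ideal region covers $\beta$, the naive radius is at most $\sqrt2\,q_n+o_p(1)$. By (iv), the constant $\sqrt2$ cannot be improved.

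*Remark 1.* The designs simulated by Chatterjee and Lahiri (2011) have independent standard normal entries. For such designs, the ball and the prediction ellipsoid have the same limiting coverage, so Theorem 2 accounts for the absence of a breakdown. In each row of their table 2, the naive coverage is at least the modified coverage at the three smaller thresholds, although both are slightly below nominal at $n=250$.

### 3.2 High Dimensions

Now let $p$, $s$, and $\beta$ depend on $n$, with $p>n$ allowed.

(H.1) The columns of $X$ sum to zero, and $|x_{ij}|\le M$ for a constant $M$. There are constants $0<c_1\le c_2$ and integers $m_n$ with $m_n/s\to\infty$ such that $c_1\|u\|^2\le\|u\|_{C_n}^2\le c_2\|u\|^2$ whenever $u$ has at most $m_n$ nonzero components.

(H.2) Condition (C.3) holds, and $Ee^{\delta|\epsilon_1|}<\infty$ for some $\delta>0$.

(H.3) $s\ge1$, $\ s\log(np)=o(n)$, and $\{s\log(np)/n\}^{1/2}=o(\min_{j\in S}|\beta_j|)$.

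**Theorem 3 (Validity in High Dimensions).** Assume (H.1)–(H.3). There is a constant $\omega_0$, depending only on $M$ and $Q_0$, with the following property. If $\lambda_n=2\omega\{n\log(np)\}^{1/2}$ for a fixed $\omega\ge\omega_0$, then $q_n^2\asymp s\log(np)$, $\ \hat q_n/q_n\to1$ in probability, and

$$P(\beta\in I_n(C_n))\ \ge\ \Phi\Big(\Phi^{-1}(\alpha)+\frac{s\,q_n}{2\sigma n}\Big)-o(1)\ \ge\ \alpha-o(1). \tag{3.1}$$

Here $\Phi$ is the standard normal distribution function. The Lasso need not select the true model, and the error law may be skewed or discrete. If $s^3\log(np)/n^2\to\infty$, then (3.1) shows that the coverage tends to one at every level. The bootstrap is then inconsistent, although its radius is still correct to first order.

*Remark 2.* Neither theorem asserts uniformity over coefficients near zero. Regions that adapt to sparsity generally require a separation condition (Nickl and van de Geer 2013). For uniformly valid Lasso ellipsoids in low dimensions, see Ewald and Schneider (2018).

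## 4. REGIONS OF OTHER SHAPES

We return to (C.1)–(C.3). Lemma 2 below shows that $P(\beta\in I_n(A))$ converges whenever $A_{jj}>0$ for some $j\in S$. Denote the limit by $c(A,C)$, suppressing its dependence on $\alpha$, $\beta$, $\lambda_0$, and $\sigma$.

### 4.1 Undercoverage

Replacing $X$ by $XH$, with $H$ nonsingular, leaves the set of possible mean vectors unchanged. The shape $H'AH$ in the new coordinates defines the same norm on mean vectors as $A$ does in the old ones.

**Theorem 4 (Characterization of the Valid Shape).** Fix $p\ge2$, $\alpha$, $\sigma$, $\lambda_0>0$, and positive definite $A$ and $C$. Let the coefficient vector in the new coordinates be $\beta=(1,\dots,1,0)'$. Then $c(H'AH,H'CH)\ge\alpha$ for all nonsingular $H$ if and only if $A$ is a multiple of $C$.

Thus a single zero coefficient suffices to defeat every other ellipsoid. With many zero coefficients, the failure can be complete.

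**Theorem 5 (Failure of Balls and Intervals).** Fix $\alpha$, $\sigma$, $\lambda_0>0$, and $\eta\in(0,1)$. There are $p$, $\beta$, and $C$, with $\beta_1\neq0$ and $\|C-I\|_{\rm op}<\eta$, for which the naive Euclidean ball and the naive interval for $\beta_1$ both have limiting coverage below $\eta$.

On the same designs, the modified bootstrap ball has limiting coverage $\alpha$ (Chatterjee and Lahiri 2011, corollary 1). Their advice against the naive method is therefore justified for balls, although the ball is valid at $C=I$.

### 4.2 Small Penalties

Theorem 5 fixes the penalty and chooses the design. With the design fixed first, the conclusion is different.

**Theorem 6 (Overcoverage for Small Penalties).** Fix $\alpha$, $\sigma$, positive definite $A$ and $C$, and $\beta$ with $0<s<p$. There is a constant $D>0$ such that

$$c(A,C)=\alpha+D\lambda_0+o(\lambda_0)\qquad\text{as }\lambda_0\downarrow0 .$$

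A formula for $D$ is given in (5.12).

## 5. PROOFS

We write $K$ for positive constants that do not depend on $n$, and $\mathbf 1$ for a vector of ones. The projection $\Pi z$ onto a nonempty closed convex set is the point of the set that satisfies $(z-\Pi z)'(r-\Pi z)\le0$ for all $r$ in the set. Both $\Pi$ and $R=I-\Pi$ are firmly nonexpansive; for example,

$$\|R(z)-R(\tilde z)\|^2\le(z-\tilde z)'\{R(z)-R(\tilde z)\}.$$

The function $\Psi=\|R\|^2$ is convex, with gradient $2R$.

We also use two standard facts about the Mallows distance $d_2$ (Bickel and Freedman 1981, section 8; Freedman 1981). First, if $\|e-\epsilon\|^2=o_p(n)$, then $d_2(\hat Q_n,Q_0)=o_p(1)$. Second, if $U$ has $k$ orthonormal columns, then the bootstrap law of $U'e^*$ is within $\sqrt k\,d_2(\hat Q_n,Q_0)$ of the law of $U'\epsilon$.

### 5.1 The Inequality and the Fixed-Dimensional Limit

**Lemma 1.** Let $\Pi$ be the projection onto any nonempty closed convex set. If $u=z-\Pi z$ and $w=z-\Pi(z+h)$, then $\|u\|^2\le\|w\|^2\le\|u\|^2+\|h\|^2$.

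*Proof.* The first inequality holds because $\Pi z$ is the point of the set nearest to $z$. Put $d=w-u=\Pi z-\Pi(z+h)$. The characterization of $\Pi(z+h)$ gives $(w+h)'d\le0$. Hence

$$\|w\|^2-\|u\|^2=2w'd-\|d\|^2\le-2h'd-\|d\|^2\le\|h\|^2 .\qquad\square$$

*Proof of Theorem 1.* Let $b$ be a Lasso solution for the response $X\beta+z$, and suppose that $b$ keeps the signal. By the Karush–Kuhn–Tucker (KKT) conditions, its residual $r=z-X(b-\beta)$ satisfies $X'r=\ell\kappa$, where $\kappa\in\mathcal D$ and $\kappa_jb_j=|b_j|$ for all $j$. Thus $r\in F$. If $X'\tilde r=\ell\tilde\kappa$ with $\tilde\kappa\in\mathcal D$, then

$$(z-r)'(\tilde r-r)=\ell\sum_{j\notin S}(b_j\tilde\kappa_j-|b_j|)\le0 .$$

Therefore $r=\Pi z$ and $X(b-\beta)=R(z)$. Apply this with $z=\epsilon$, and then with $z=t+e^*$, where $t=X(\hat\beta_n-\beta)$. We obtain

$$t=R(\epsilon),\qquad X(\beta_n^*-\hat\beta_n)=e^*-\Pi(e^*+t). \tag{5.1}$$

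Lemma 1 now gives (2.2). $\square$

To describe the limit, put $\tau=\lambda_0/2$ and take a square matrix $G$ with $G'G=C$. Let $\Pi_\infty$ be the projection onto $F_\infty=\tau(G')^{-1}\mathcal D$. For independent $Z,Z^*\sim N(0,\sigma^2I_p)$, define $T$ and $T^*$ by

$$GT=Z-\Pi_\infty Z,\qquad GT^*=Z^*-\Pi_\infty(Z^*+GT). \tag{5.2}$$

By rotation invariance, the choice of $G$ is immaterial. These are the limits of Knight and Fu (2000) and Chatterjee and Lahiri (2010), written as projections. Let $q_A(Z)$ be the $\alpha$ quantile of $\|T^*\|_A$ given $Z$.

**Lemma 2.** Assume (C.1)–(C.3). Let $A_n\to A$, where $A_{jj}>0$ for some $j\in S$. Then $(T_n,\hat q_n(A_n))\to(T,q_A(Z))$ in distribution, and

$$P(\beta\in I_n(A_n))\to c(A,C)=P(\|T\|_A\le q_A(Z)).$$

*Proof.* The matrix $U_n=n^{-1/2}XC_n^{-1/2}$ has orthonormal columns. Put $Z_n=U_n'\epsilon$ and $Z_n^*=U_n'e^*$. By Lindeberg's theorem, $Z_n\to Z$ in distribution. The KKT conditions show that $T_n-C_n^{-1/2}Z_n$ and $T_n^*-C_n^{-1/2}Z_n^*$ are bounded. In particular, $\|e-\epsilon\|=O_p(1)$, so the bootstrap law of $Z_n^*$ converges in probability to that of $Z$. It follows also that both estimators keep the signal with probability tending to one.

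On that event, (5.1) is exactly (5.2) with $T_n,T_n^*,Z_n,Z_n^*,C_n^{1/2}$, and $F_n=\ell n^{-1/2}C_n^{-1/2}\mathcal D$ in place of their limits. The projections onto $F_n$ converge locally uniformly. Hence $T_n$ and the bootstrap law of $\|T_n^*\|_{A_n}$ converge jointly to $T$ and the conditional law of $\|T^*\|_A$.

It remains to exclude ties. Let $\mathbb R^S$ be the space of vectors supported on $S$, and put $V=G\mathbb R^S$. Differences of points of $F_\infty$ are orthogonal to $V$, so $\Pi_\infty z$ depends only on the component $z_\perp$ of $z$ in $V^\perp$. Consequently,

$$T=G^{-1}Z_V+\text{a function of }Z_\perp,\qquad T^*=G^{-1}Z_V^*+\text{a function of }(Z_\perp,Z_\perp^*).$$

The first terms are nondegenerate normal vectors in $\mathbb R^S$. A nonconstant polynomial of such a vector has no atoms. The conditional law of $\|T^*\|_A$ is therefore continuous. Its support is an interval, since $T^*$ is continuous in $Z^*$. Thus its quantiles are unique, and the bootstrap quantiles converge. Finally, $q_A(Z)$ depends only on $Z_\perp$, so $P(\|T\|_A=q_A(Z))=0$. $\square$

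*Proof of Theorem 2.* Let $q_0$ be the $\alpha$ quantile of $\|T\|_C=\operatorname{dist}(Z,F_\infty)$. Suppose first that $\beta\ne0$. Then $q_n\to q_0$, and Lemma 1 gives

$$q_0^2\le q_C(Z)^2\le q_0^2+\|T\|_C^2 .$$

Together with Lemma 2, this proves (i) and (iii). If $\lambda_0=0$ or $s=p$, then $F_\infty$ is a point and $c(C,C)=\alpha$.

Otherwise, $F_\infty=f_0+F_0$, where $f_0\in V$ and $F_0$ is compact and convex with nonempty interior in $V^\perp$. Write $\|T\|_C^2=\chi+\|h\|^2$, where $\chi=\|Z_V-f_0\|^2$ and $h=(GT)_\perp$. The variable $\chi$ is independent of $Z_\perp$ and has a positive density on $(0,\infty)$. Define $\chi^*$ from $Z^*$ in the same way.

If $h\ne0$ and $Z_\perp^*$ is interior to $F_0$, then the projection of $Z^*_\perp+h$ onto $F_0$ differs from $Z_\perp^*$. Hence $\|T^*\|_C^2>\chi^*=\operatorname{dist}^2(Z^*,F_\infty)$, and the difference does not depend on $\chi^*$. It follows that $P(\|T^*\|_C\le q_0\mid Z)<\alpha$, and so $q_C(Z)>q_0$, whenever $h\ne0$. The event $0<\|h\|<q_0$ has positive probability. Integrating over $\chi$ on this event gives $P(q_0<\|T\|_C\le q_C(Z))>0$, which proves (ii).

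If $\beta=0$, every vector keeps the signal, and Theorem 1 gives $\hat q_n\ge q_0-o_p(1)$. A positive level set of $\operatorname{dist}(\cdot,F_\infty)$ is the boundary of a convex set and has measure zero. This proves (i) when $q_0>0$. When $q_0=0$, the coverage is at least $P(Z_n\in F_n)\to P(Z\in F_\infty)\ge\alpha$.

For (iv), take $C=I$ and $s=1$, and let $\mathcal S(x)=\operatorname{sgn}(x)(|x|-\tau)_+$. For $j\notin S$, we have $T_j=\mathcal S(Z_j)$ and $T_j^*=\mathcal S(Z_j^*+T_j)-T_j$. As $\tau\to\infty$,

$$ET_j^{*2}\ge P(T_j=0)\,ET_j^2+P(|Z_j^*|\le\tau/2)\,E\{T_j^21(|T_j|\le\tau/2)\}=(2-o(1))ET_j^2 .$$

Fix a large $\tau$, let $p\to\infty$, and apply the law of large numbers to $\|T\|^2$ and $\|T^*\|^2$. $\square$

### 5.2 High Dimensions

Throughout this subsection, the assumptions of Theorem 3 hold and $n$ is large. Put

$$\Lambda=\log(np),\qquad r_n=(s\Lambda)^{1/2},\qquad \mathcal G=\{z:\|X'z\|_\infty\le\ell/2\}.$$

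Let $\Pi_S$ be the orthogonal projection onto the span of the columns indexed by $S$. The first lemma uses standard Lasso estimates (cf. Bickel, Ritov, and Tsybakov 2009; Belloni and Chernozhukov 2013).

**Lemma 3.** (i) If $\epsilon\in\mathcal G$, then $\hat\beta_n$ keeps the signal. If also $e^*\in\mathcal G$, then so does $\beta_n^*$.

(ii) There is $L=Ks/n$ such that, for all $z,\tilde z\in\mathcal G$, each of $R(z)$ and $R(z)-R(\tilde z)$ has the form $Xu$ with

$$\|Xu\|_\infty\le M\|u\|_1\le\sqrt L\,\|Xu\|,\qquad\|Xu\|\le Kr_n .$$

(iii) The vector $v=R(0)$ satisfies $\|v\|\asymp r_n$, and $\Psi(z)-\|\Pi_Sz\|^2$ is convex.

*Proof.* Split a vector $u$ into blocks of size $m_n$, in decreasing order of magnitude. Condition (H.1) then gives

$$\|u\|_{C_n}\ge\sqrt{c_1}\|u\|-2(c_2/m_n)^{1/2}\|u\|_1 .$$

Let $\gamma$ have support $J$ with $|J|\le k=O(s)$. Let $\gamma+u$ be a Lasso solution for the response $X\gamma+z$, where $z\in\mathcal G$. Multiplying the KKT conditions by $u$ gives

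$$\|Xu\|^2\le(\ell/2)(3\|u_J\|_1-\|u_{J^c}\|_1).$$

Thus $\|u\|_1\le4\sqrt k\|u\|$, and so $\|Xu\|^2\ge c_1n\|u\|^2/2$. It follows that

$$\|u\|\le\frac{3\ell\sqrt k}{c_1n},\qquad\|Xu\|^2\le\frac{9\ell^2k}{2c_1n}.$$

On the support of $\gamma+u$, we have $|(X'Xu)_j|\ge\ell/2$. Any subset of that support of size $k'\le m_n$ therefore satisfies $k'\ell^2/4\le c_2n\|Xu\|^2$, or $k'\le18kc_2/c_1<m_n$. Hence the whole support has size at most $18kc_2/c_1$.

Apply these bounds with $\gamma=\beta$ and then with $\gamma=\hat\beta_n$. Part (i) follows from (H.3); in particular, $F\ne\emptyset$. By the proof of Theorem 1, $R(z)=Xu$ for a vector $u$ with $O(s)$ nonzero components. Part (ii) now follows from (H.1).

All points of $F$ have the same image $f_0=\ell X_S(X_S'X_S)^{-1}\operatorname{sgn}\beta_S$ under $\Pi_S$. Thus

$$\Psi(z)=\|\Pi_Sz-f_0\|^2+\operatorname{dist}^2(z-\Pi_Sz,\,F-f_0).$$

Since $\|f_0\|^2\ge\ell^2s/(c_2n)$, part (iii) follows. $\square$

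Let $\mathcal Q_n$ be the convex class of mean zero laws $Q$ whose absolute moments satisfy

$$\mu_k(Q)\le K_0\,k!\,B_n^{k-2}\quad(k\ge2),\qquad B_n=K_1(1+s\ell/n).$$

Here $K_0=9(1+4\delta^{-2}Ee^{\delta|\epsilon_1|})$, and $K_1$ is a sufficiently large constant.

**Lemma 4.** For a suitable $\omega_0$, the following hold uniformly over $Q\in\mathcal Q_n$, when $z$ has iid components with law $Q$:

$$P(z\notin\mathcal G)\le n^{-10},\qquad E\|R(z)-v\|^2\le E\,z'\{R(z)-v\}\le Ks, \tag{5.3}$$

$$\operatorname{Var}\{\Psi(z)-2v'z\}\le K\{s+s^2\mu_4(Q)/n\}. \tag{5.4}$$

Moreover, $Q_0\in\mathcal Q_n$. With probability tending to one, $\hat Q_n\in\mathcal Q_n$ and $\mu_4(\hat Q_n)\le K(1+sr_n^4/n^2)$.

*Proof.* Let $z^{i,x}$ be $z$ with its $i$th component replaced by $x$, and put $z^i=z^{i,0}$ and $x_0=\ell/(4M)$. By (H.3), $B_n\ell=o(n)$. Bernstein's inequality (Boucheron, Lugosi, and Massart 2013, theorem 2.10) therefore bounds the probability of each of the events

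$$\{z\notin\mathcal G\},\qquad \mathcal B_i=\{\|X'z^i\|_\infty>\ell/4\},\qquad\{|z_i|>x_0\}$$

by $2p\exp\{-\omega^2\Lambda/(128K_0M^2)\}$. Choose $\omega_0$ so that this is at most $n^{-10}$. The choice does not involve $K_1$.

Define $\rho_i(x)=R_i(z^{i,x})-R_i(z^i)$. This function is nondecreasing and 1-Lipschitz. Outside $\mathcal B_i$, we have $z^{i,x}\in\mathcal G$ for $|x|\le x_0$. For two such points, put $\Delta=R(z^{i,x})-R(z^{i,\tilde x})$. Lemma 3(ii) and firm nonexpansiveness give $\Delta_i^2\le L\|\Delta\|^2\le L(x-\tilde x)\Delta_i$. Together with Lemma 3(iii), this shows that, for almost every $x$,

$$(\Pi_S)_{ii}\ \le\ \rho_i'(x)\ \le\ L+1(\mathcal B_i)+1(|x|>x_0). \tag{5.5}$$

Since $B_n=o(\sqrt n)$, we have $\mu_4\le Kn$ and $\mu_8\le Kn^3$. By (5.5) and the Cauchy–Schwarz inequality,

$$\sum_iE\rho_i(z_i)^2\le\sum_iEz_i\rho_i(z_i)\le Ks,\qquad\sum_iEz_i^2\rho_i(z_i)^2\le K(1+nL^2\mu_4). \tag{5.6}$$

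As $z_i$ is centered and independent of $z^i$, we have $Ez'\{R(z)-v\}=\sum_iEz_i\rho_i(z_i)$. This proves (5.3).

Next, let $f(z)=\Psi(z)-2v'z$. The Efron–Stein inequality (Boucheron, Lugosi, and Massart 2013, theorem 3.1) gives $\operatorname{Var}f(z)\le\sum_iE\{f(z)-f(z^i)\}^2$. Here

$$|f(z)-f(z^i)|\le2|z_i|\,|R_i(z^i)-v_i|+2|z_i\rho_i(z_i)|.$$

Also $\sum_iE\{R_i(z^i)-v_i\}^2\le Ks$, by (5.3) and (5.6). Independence and (5.6) now give (5.4).

The inclusion $Q_0\in\mathcal Q_n$ follows from (H.2). Since the columns of $X$ are centered, $e_i-\bar e=\epsilon_i-\bar\epsilon-t_i$. With probability tending to one, $\epsilon\in\mathcal G$ and $n^{-1}\sum_ie^{\delta|\epsilon_i|}\le2Ee^{\delta|\epsilon_1|}$. On this event,

$$\mu_k(\hat Q_n)\le3^k\big\{4k!\,\delta^{-k}Ee^{\delta|\epsilon_1|}+\|t\|_\infty^{k-2}\|t\|^2/n\big\}.$$

Lemma 3 gives $\|t\|^2\le Kr_n^2=o(n)$ and $\|t\|_\infty\le K(s/n)^{1/2}r_n\le Ks\ell/n$. The last two assertions follow. $\square$

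The next lemma shows that the contamination of the residuals works in favor of coverage. Write $\bar\Psi(Q)=E\Psi(z)$, where $z$ has iid components with law $Q$, and put $\Gamma_n=s\|v\|^2/n$.

**Lemma 5.** $\ \bar\Psi(\hat Q_n)-\bar\Psi(Q_0)\ge\Gamma_n-o_p(r_n+\Gamma_n)$.

*Proof.* Work on the event that $\epsilon\in\mathcal G$ and $\hat Q_n\in\mathcal Q_n$. Let $E_\theta$ denote expectation over $z$ with iid components from $Q_\theta=(1-\theta)Q_0+\theta\hat Q_n\in\mathcal Q_n$. Then

$$\frac{d}{d\theta}\bar\Psi(Q_\theta)=\sum_i\int E_\theta\Psi(z^{i,x})\,(\hat Q_n-Q_0)(dx).$$

Affine functions integrate to zero against $\hat Q_n-Q_0$. Hence

$$\bar\Psi(\hat Q_n)-\bar\Psi(Q_0)=\int g\,d(\hat Q_n-Q_0),\qquad g(x)=2\int_0^1\!\!\int_0^x\sum_iE_\theta\rho_i(w)\,dw\,d\theta .$$

Here $g(0)=g'(0)=0$. Since $\operatorname{tr}\Pi_S=s$ and $x_0^2\ge n$, (5.5) gives

$$2s\le g''(x)\le Ks(1+x^2)\quad\text{almost everywhere}. \tag{5.7}$$

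The lower bound in (5.7), together with $\mathbf 1't=0$, yields

$$\int g\,d\hat Q_n\ \ge\ \frac1n\sum_ig(\epsilon_i)-\frac1n\sum_ig'(\epsilon_i)(t_i+\bar\epsilon)+\frac sn\|t\|^2 . \tag{5.8}$$

Because $g$ depends on the data, we bound the first two terms uniformly over all functions with the above properties. Put $k_a(x)=1(x>a)$ for $a>0$ and $k_a(x)=-1(x<a)$ for $a<0$. Then

$$g'(x)=\int g''(a)k_a(x)\,da,\qquad g(x)=\int g''(a)(x-a)k_a(x)\,da .$$

Let functions act on $\epsilon$ componentwise. Each of the quantities

$$n^{-1/2}E\Big|\sum_i\{(\epsilon_i-a)k_a(\epsilon_i)-E(\epsilon_1-a)k_a(\epsilon_1)\}\Big|,\qquad\frac{E|v'k_a(\epsilon)|}{\|v\|},\qquad\frac{E\|X'k_a(\epsilon)\|_\infty}{\sqrt{n\Lambda}}$$

is at most $Ke^{-\delta|a|/4}$. For the first two, compute variances, using $\mathbf 1'v=0$. For the third, use $X'\mathbf 1=0$, symmetrization, and the maximal inequality for Rademacher sums. These bound the numerator by $2M\{2\log(2p)\}^{1/2}E\|k_a(\epsilon)\|$.

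Integrating against the upper bound in (5.7), we obtain

$$\frac1n\sum_ig(\epsilon_i)-\int g\,dQ_0=O_p\Big(\frac s{\sqrt n}\Big),\qquad v'g'(\epsilon)=O_p(sr_n),\qquad\|X'g'(\epsilon)\|_\infty=O_p(s\sqrt{n\Lambda}).$$

By (5.3), $\|t-v\|=O_p(\sqrt s)$. Lemma 3(ii) then gives $t-v=Xu$ with $\|u\|_1=O_p(s/\sqrt n)$. Also $|\bar\epsilon|\sum_i|g'(\epsilon_i)|=O_p(s\sqrt n)$. The middle term of (5.8) is therefore

$$O_p(s^2\sqrt\Lambda/n+s/\sqrt n).$$

This is $o_p(\Gamma_n+r_n)$, because $\Gamma_n\asymp s^2\Lambda/n$ and $\Lambda\to\infty$. The last term of (5.8) is $\Gamma_n\{1+o_p(1)\}$. $\square$

*Proof of Theorem 3.* By Lemma 3(ii), $\|v\|_\infty/\|v\|\to0$, so $N_n=v'\epsilon/(\sigma\|v\|)$ is asymptotically standard normal. By the facts about $d_2$, the same holds conditionally, in probability, for $N_n^*=v'e^*/(\sigma\|v\|)$.

The bound (5.4) is $O(s)$ for $Q_0$ and $O_p(s+s\Gamma_n^2/n)$ for $\hat Q_n$. Hence

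$$\Psi(\epsilon)=\bar\Psi(Q_0)+2\sigma\|v\|N_n+o_p(r_n),\qquad\Psi(e^*)=\bar\Psi(\hat Q_n)+2\sigma\|v\|N_n^*+o_p(r_n+\Gamma_n).$$

By Lemmas 3 and 4, Theorem 1 applies with probability tending to one. Its lower bound and Lemma 5 give

$$\hat q_n^2\ \ge\ \bar\Psi(Q_0)+\Gamma_n+2\sigma\|v\|\Phi^{-1}(\alpha)-o_p(r_n+\Gamma_n).$$

Put $\gamma_n=s\|v\|/(2\sigma n)$. The coverage probability is then at least

$$P\{N_n\le\Phi^{-1}(\alpha)+\gamma_n-o_p(1+\gamma_n)\}-o(1).$$

By (5.3), $q_n/\|v\|\to1$. Passing to subsequences along which $\gamma_n$ converges in $[0,\infty]$ proves (3.1).

It remains to show that $\hat q_n/\|v\|\to1$. Put $u=R(e^*)$, $a=\Pi e^*$, and $b=\Pi(e^*+v)$, and note that $\Pi0=-v$. Firm nonexpansiveness and the characterizations of $\Pi0$ and $\Pi e^*$ give, in turn,

$$\|b-a\|^2\le v'(b-a)\le v'(-v-a)\le(v-u)'(-v-a).$$

Since $a=e^*-u$, the right side equals $(u-v)'e^*-\|u-v\|^2$, which is at most $O_p(s)$ by (5.3). Therefore, by (5.1),

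$$\|X(\beta_n^*-\hat\beta_n)-v\|\le\|u-v\|+\|a-b\|+\|t-v\|=O_p(\sqrt s)=o_p(\|v\|).\qquad\square$$

### 5.3 Other Shapes

*Proof of Theorem 4.* Sufficiency follows from Theorem 2 and Lemma 2. Conversely, suppose that $\tilde A=C^{-1/2}AC^{-1/2}$ is not a multiple of $I$. Then there are orthonormal vectors $a,b$ with $\theta=a'\tilde Ab>0$.

Use $G=C^{1/2}H$ in (5.2), so that $\|u\|_{H'AH}=\|Gu\|_{\tilde A}$. The set $\mathcal D$ is a segment whose line misses the origin. Hence, for each $k>0$, we can choose $H$ so that

$$F_\infty=\{-ka-xb:\ 0\le x\le k\}.$$

Put $\xi=b'Z$ and $\zeta=a'\tilde A(Z-\xi b)$, and define $\xi^*,\zeta^*$ from $Z^*$ likewise. These four variables are independent, normal, and nondegenerate. As $k\to\infty$, almost surely,

$$\frac{\|GT\|_{\tilde A}^2-k^2a'\tilde Aa}{2k}\to\zeta+\theta\xi_+,\qquad\frac{\|GT^*\|_{\tilde A}^2-k^2a'\tilde Aa}{2k}\to\zeta^*+\theta\max(\xi^*,-\xi_+).$$

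If $\xi\le0$, the conditional $\alpha$ quantile of the second limit equals the $\alpha$ quantile of the first. If $\xi>0$, it is strictly smaller. The normal summands ensure that the quantiles converge and that ties have probability zero. Thus the coverage converges, as $k\to\infty$, to a number less than $\alpha$. $\square$

*Proof of Theorem 5.* We begin with a scalar calculation. Let $Y,Y^*$ be independent $N(m,\sigma^2)$ variables, and put

$$U=\mathcal S(Y^*),\qquad W=\mathcal S(Y^*+\mathcal S(Y))-\mathcal S(Y).$$

We claim that, for large $m$,

$$0<EW<EU,\qquad E(W^2+2mW)<E(U^2+2mU). \tag{5.9}$$

Both $U$ and $W$ are within $\tau$ of $Y^*$, so $EW>0$ when $m>\tau$. Let $[x]$ denote $x$ truncated to $[-\tau,\tau]$. Then

$$\Delta=U-W=[Y^*+\mathcal S(Y)]-[Y^*].$$

We must show that $\Delta$ and $\Delta(2m+U+W)$ have positive means.

If $\Delta<0$, then $Y+Y^*<0$. If $2m+U+W<0$, then $Y^*<\tau-m$. By Hölder's inequality, the negative parts of the two variables therefore have means at most $\exp\{-(1+o(1))m^2/\sigma^2\}$. On the other hand, the event $\{Y>3\tau,\ -\tau<Y^*<0\}$ has probability $\exp\{-(1+o(1))m^2/(2\sigma^2)\}$. On this event, $\Delta\ge\tau$ and $2m+U+W\ge2m-2\tau$. This proves (5.9).

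Fix such an $m$. For large $k$, put $s=\lceil k^{3/2}\rceil$ and $p=s+k$. Let the first $s$ components of $\beta$ be one and the rest zero. Choose $b=(\eta/3,b_0,\dots,b_0)'\in\mathbb R^s$ with $\tau b'\mathbf 1=m\sqrt k$, so that $\|b\|\to\eta/3$ as $k\to\infty$. Define

$$G=\begin{pmatrix}I_s&k^{-1/2}b\mathbf 1'\\0&I_k\end{pmatrix},\qquad C=G'G .$$

Then $\|C-I\|_{\rm op}\le\|b\|+\|b\|^2<\eta$ for large $k$. Repeating the rows of $\sqrt p\,G$ cyclically gives a design satisfying (C.1).

Here $F_\infty=\{\tau\mathbf 1\}\times[-m-\tau,-m+\tau]^k$. By (5.2), the last $k$ components of $T$ are iid copies of $U$. If $\bar U$ is their average, then $T_S=Z_S-\tau\mathbf 1-\sqrt k\,\bar Ub$. Consequently, in probability as $k\to\infty$,

$$\frac{\|T\|^2-s(\sigma^2+\tau^2)}k\to E(U^2+2mU)+\frac{\eta^2}9(EU)^2,\qquad\frac{|T_1|}{\sqrt k}\to\frac\eta3EU .$$

The same statements hold for $T^*$ with $W$ in place of $U$, and hence also for its conditional quantiles. By (5.9), both bootstrap limits are strictly smaller. Thus both coverage probabilities tend to zero as $k\to\infty$. $\square$

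*Proof of Theorem 6.* Put $\Sigma=C^{-1}$, $N(y)=\|y\|_A$, $Y=G^{-1}Z$, and $Y^*=G^{-1}Z^*$. Equation (5.2) takes the form

$$T=Y-\tau\Sigma\kappa_\tau(Y),\qquad T^*=Y^*-\tau\Sigma\kappa_\tau(Y^*+T),$$

where $\kappa_\tau(y)\in\mathcal D$. For $j\notin S$, the $j$th component of $\kappa_\tau(y)$ is the sign of that of $y-\tau\Sigma\kappa_\tau(y)$ whenever the latter is nonzero. It therefore equals $\operatorname{sgn}y_j$ when $|y_j|>K\tau$. Let $\kappa_0(y)$ have components $\operatorname{sgn}\beta_j$ on $S$ and $\operatorname{sgn}y_j$ off $S$.

Let $q$ be the $\alpha$ quantile of $N(Y)$, let $f>0$ be the density of $N(Y)$ at $q$, and let $\nu$ be the law of $Y$ given $N(Y)=q$. The measure $\nu$ is symmetric. Since $p\ge2$, it gives no mass to hyperplanes.

Suppose that $\zeta_\tau$ and $x_\tau$ are uniformly bounded measurable functions, and that $(\zeta_\tau,x_\tau)(\tilde y)\to(\zeta,x)(y)$ as $(\tau,\tilde y)\to(0,y)$ for $\nu$-almost every $y$. Then

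$$P\{N(Y-\tau\zeta_\tau(Y))\le q+\tau x_\tau(Y)\}=\alpha+\tau f\int(x+\zeta'\nabla N)\,d\nu+o(\tau). \tag{5.10}$$

Indeed, the event differs from $\{N(Y)\le q\}$ only where $|N(Y)-q|\le K\tau$. Use polar coordinates and substitute $N(Y)=q+\tau w$. The indicator converges almost everywhere to $1(w<x+\zeta'\nabla N)$, so (5.10) follows by dominated convergence.

Define

$$a(y)=\int\nabla N(y^*)'\,\Sigma\,\kappa_0(y^*+y)\,\nu(dy^*).$$

Write the conditional $\alpha$ quantile of $N(T^*)$ as $q+\tau x_\tau(Y)$. The functions $x_\tau$ are uniformly bounded because $\|T^*-Y^*\|\le K\tau$. Apply (5.10) to $Y^*$, with a constant $x$, along any sequence $(\tau,\tilde y)\to(0,y)$. This gives

$$P\{N(T^*)\le q+\tau x\mid Y=\tilde y\}=\alpha+\tau f\{x+a(y)\}+o(\tau).$$

Hence $x_\tau(\tilde y)\to-a(y)$. A second application of (5.10), now to $Y$, yields

$$c(A,C)=\alpha+\tau f\Big\{a(0)-\int a\,d\nu\Big\}+o(\tau). \tag{5.11}$$

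Put $\psi_j(x)=\operatorname{sgn}(x)\,\nu(|y_j|>|x|)$. By symmetry, $\operatorname{sgn}x-\int\operatorname{sgn}(x+y_j)\,\nu(dy)=\psi_j(x)$. Thus (5.11) is the asserted expansion, with

$$D=\frac f2\sum_{j\notin S}J_j,\qquad J_j=\int\psi_j(y_j)\,\Sigma_j'\nabla N(y)\,\nu(dy), \tag{5.12}$$

where $\Sigma_j$ is the $j$th column of $\Sigma$.

To see that $J_j>0$, let $h(x)=P(N(Y)\le q\mid Y_j=x)$. The vector $Y-Y_j\Sigma_j/\Sigma_{jj}$ is independent of $Y_j$. Therefore (5.10), with $\zeta_\tau(y)=\Sigma_j\psi_j(y_j)$ and $x_\tau=0$, gives

$$fJ_j=\lim_{\tau\downarrow0}\tau^{-1}E\{h(Y_j-\tau\Sigma_{jj}\psi_j(Y_j))-h(Y_j)\}.$$

The function $h$ is continuous and even. It is log-concave, since marginals of log-concave functions are log-concave (Prékopa 1973). Hence it is nonincreasing in $|x|$, and the integrand is nonnegative when $|Y_j|\ge\tau\Sigma_{jj}$. The remaining event has probability $O(\tau)$ and, by continuity of $h$, contributes nothing to the limit. Fatou's lemma gives

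$$fJ_j\ge\Sigma_{jj}\,E|h'(Y_j)\psi_j(Y_j)|.$$

Let $x_1=\max\{y_j:N(y)\le q\}$. On $(0,x_1)$, the function $h$ is locally Lipschitz and decreases from $h(0)>0$ to zero, while $\psi_j>0$. The last expectation is therefore positive. $\square$
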